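# A Counting Proof of the Almond–Kong Junction Tree Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almond and Kong gave a procedure which turns a finite graph and an elimination order into a *junction tree* of cliques and intersections of cliques. Their theorem says that the result is a Markov tree, that the neighbors of each clique are its maximal intersections, and that no Markov tree made of the same cliques and their pairwise intersections gives any clique fewer links. This paper gives a short, self-contained proof, based on two observations. (1) If each node is weighted by one minus its number of larger neighbors, every step of the procedure changes the weights in the same way. The resulting identity shows that the procedure never fails, gives the separation property, and determines the nodes. (2) The maximal intersections of a clique can be read from its neighbors in any of the competing trees. This identifies the neighbors and proves their number minimal at the same time.

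**Key Words:** *Markov Tree, Junction Tree, Almond Tree, Tree of Cliques, Elimination Order.*

## 1. Introduction and Background

Local computation in a graphical model proceeds by passing messages in a tree whose nodes are sets of variables. The work at a node grows both with its outcome space and with its number of links, so the large nodes should have few links. Almond and Kong[1991] achieve this by placing intersections of cliques in the tree as nodes of their own. Their main result is a list of five properties, (I)–(V), of the tree so built.

Their proof first relates the cliques to the elimination process (their Lemma 1). Three inductions then treat the simpler tree of cliques (Lemmas 2a–2c), and the adaptation to junction trees is omitted. Two further arguments describe the neighbors of a clique and bound their number (Lemmas 4a and 4b). Jensen and Jensen[1994] named such trees *Almond trees* and built them by a different, spanning tree, method. Thomas[2023] shows how to update them when an edge of the graph is added or removed. We know of no other proof of (I)–(V) for the original procedure.

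The proof below needs one induction and one short lemma on neighbors, and it assumes no theory of triangulated graphs. Its ingredients have precedents. Counting nodes minus links in a forest is a familiar device for trees of cliques (McKee and McMorris[1999], Chapter 2), and Lauritzen, Speed and Vijayan[1984] characterize triangulated graphs by a related combinatorial identity. The relation between the larger neighbors of a separator and its multiplicity appears in Jensen and Jensen[1994] and Thomas[2023]; the former also prove that the separators do not depend on the tree. Our Lemma 2 merges the path arguments of Almond and Kong's Lemmas 4a and 4b. The simplification comes from *making the count the induction hypothesis*, so that the separation property and the identity of the cliques need not be tracked through the construction.

## 2. Background

### 2.1 Graphs and Elimination

Let $\mathcal G$ be a finite graph, not necessarily connected, with $n\ge1$ vertices, and let $\sigma=(i_n,\dots,i_1)$ be an ordering of them. To *eliminate* a vertex, join its neighbors to one another and then delete it. Eliminate $i_n,i_{n-1},\dots,i_1$ in turn, and let $\mathcal G_\sigma$ be $\mathcal G$ together with all the edges added. Two orders are *equivalent* if they give the same $\mathcal G_\sigma$. A set of vertices, possibly empty, is *complete* if its members are pairwise adjacent in $\mathcal G_\sigma$. A *clique* is a maximal complete set.

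Let $S_t$ be the neighborhood of $i_t$ at the moment of its elimination, and let $C_t=S_t\cup\{i_t\}$. Then $S_t$ is complete. Since no edge at $i_t$ is added later, $S_t$ consists of the neighbors of $i_t$ in $\mathcal G_\sigma$ among $i_1,\dots,i_{t-1}$.

Write $[P]$ for 1 if $P$ is true and 0 otherwise, and put
$$\chi_t(W)=[\,W\text{ is a complete subset of }\{i_1,\dots,i_t\}\,].$$
For $t\ge2$ and every set $W$ of vertices,
$$\chi_t(W)-\chi_{t-1}(W)=[W\subseteq C_t]-[W\subseteq S_t],\tag{2.1}$$
because each side equals $[\,i_t\in W\subseteq C_t\,]$.

### 2.2 Markov Trees

Graphs have vertices and edges, while trees have nodes and links. Each node is labeled by a set of vertices. A tree $\mathcal T$ is a *Markov tree* if it has the *separation property*: every node on the path between nodes $X$ and $Y$ contains $X\cap Y$. Let $\mathcal T[W]$ be the forest induced by the nodes containing $W$. The separation property says that each $\mathcal T[W]$ is connected or empty.

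Call a Markov tree *admissible* if each clique labels exactly one node and every other node is the intersection of two different cliques. These other nodes may repeat. This class includes the trees of cliques and the junction trees of Jensen[1988].

For a clique $C$, let $\mathcal I_C$ be the collection of maximal sets among the $C\cap D$, where $D$ runs over the cliques other than $C$. Its members are the *maximal intersections* of $C$.

## 3. Building a Markov Tree

### 3.1 Building the Junction Tree

Every node is marked as a *clique node* or an *intersection node*. The tree $\mathcal J^1$ is the single clique node $\{i_1\}$. For $t=2,\dots,n$, write $S=S_t$ and $C=C_t$, and obtain $\mathcal J^t$ from $\mathcal J^{t-1}$ by two moves.

**Insert.** If $S$ is not a node, choose a node $H\supset S$, taking an intersection node if there is one. Create an intersection node $S$ and link it to $H$. Every other neighbor of $H$ which is a subset of $S$ is unlinked from $H$ and relinked to $S$.

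**Extend.** If $S$ is a clique node, relabel it $C$. Otherwise attach a new clique node $C$ to $S$.

This is the procedure of Almond and Kong[1991, Section 3.3]. In their cases A.1 and B.1, $S$ is already an intersection node or a clique node, respectively. In A.2 and B.2, $H$ is an intersection node or a clique node, respectively. (A.2 and B.1 never compete, since we shall see that at every stage a clique node lies in no other node.) They choose a smallest $H$ in A.2, whereas we allow any choice.

As an example, take the graph with cliques 124, 125, 136 and 137, where 124 stands for $\{1,2,4\}$, and let $\sigma=(7,6,\dots,1)$. Table 1 lists the steps and Figure 1 shows the result.

| $t$ | $S_t$ | Insert | Extend |
|---|---|---|---|
| 2 | 1 | none | relabel 1 as 12 |
| 3 | 1 | link 1 to 12 | attach 13 |
| 4 | 12 | none | relabel 12 as 124 |
| 5 | 12 | link 12 to 124, relink 1 | attach 125 |
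| 6 | 13 | none | relabel 13 as 136 |
| 7 | 13 | link 13 to 136, relink 1 | attach 137 |

*Table 1. The steps for the example*

```
(124) --- [12] --- (125)
           |
          [1]
           |
(136) --- [13] --- (137)
```

*Figure 1. The junction tree, with intersection nodes in square brackets*

**Theorem (Almond and Kong).** For every finite nonempty graph $\mathcal G$ and every order $\sigma$, the procedure can be completed, whatever choices are made. The tree $\mathcal J=\mathcal J^n$ has the following properties.

**(I)** It is a Markov tree. Its clique nodes are exactly the cliques of $\mathcal G_\sigma$, and each intersection node is the intersection of two different cliques.

**(II)** No two nodes have the same label.

**(III)** The neighbors of a clique $C$ are exactly the members of $\mathcal I_C$, and all are intersection nodes. The two ends of any link are nested.

**(IV)** No clique has fewer links in an admissible tree than it has in $\mathcal J$.

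**(V)** Trees built from equivalent orders have the same nodes, and each clique has the same neighbors in them. Thus they can differ only in the links between intersection nodes.

The proof is in Appendix I. Its idea is described next.

### 3.2 Counting Nodes and Links

A *larger neighbor* of a node $X$ is a neighbor which properly contains $X$. Define the *weight*
$$w(X)=1-(\text{number of larger neighbors of }X),$$
and put $w(X)=0$ if the set $X$ is not a node. Inserting changes no weight. Extending raises $w(C_t)$ by one and lowers $w(S_t)$ by one. Comparison with (2.1) then gives, in $\mathcal J^t$,
$$\sum_{X\supseteq W}w(X)=\chi_t(W)\qquad\text{for every }W.\tag{3.1}$$
The left side is the number of connected components of $\mathcal J^t[W]$.

In Figure 1, the four cliques have weight $1$ and the three intersection nodes have weight $-1$. For $W=\{1\}$ the sum is $4-3=1$, and for $W=\{1,2\}$ it is $2-1=1$.

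### 3.3 Building the Tree of Cliques

The same count handles the simpler procedure of Almond and Kong[1991, Section 3.1]. Start with the single node $\{i_1\}$. At step $t$, relabel $S_t$ as $C_t$ if $S_t$ is a node, and otherwise attach a new node $C_t$ to any node containing $S_t$.

**Proposition.** This procedure can always be completed, and it yields a Markov tree whose nodes are the cliques of $\mathcal G_\sigma$, each occurring once.

### 3.4 Remarks

In Figure 1 the node $\{1\}$ is adjacent to no clique. Hence the neighbors of the cliques do not by themselves list all the intersection nodes, and the last assertion of (V) needs a separate argument. Equation (3.1) supplies it.

Property (IV) concerns links at the cliques, for a fixed triangulation $\mathcal G_\sigma$. It does not say that the total cost, including the work at intersection nodes, is least. Jensen and Jensen[1994] treat costs attached to all the links.

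## Appendix I. Proofs of Technical Lemmas

**Lemma 1: Each $\mathcal J^t$ exists, is a tree with distinct labels, and satisfies (3.1). Moreover:**

**(a) the ends of each link are nested;**

**(b) clique nodes have weight 1, and intersection nodes have negative weight;**

**(c) no two neighbors of a clique node are nested.**

*Proof.* All this holds for $t=1$. Assume it for $t-1$, and write $S=S_t$ and $C=C_t$. Since $\chi_{t-1}(S)=1$, equation (3.1) shows that some node contains $S$, so the step can be taken. The result is a tree, because we only add leaves, relabel, and move branches from $H$ to its new neighbor $S$. The labels stay distinct, because $S$ is created only when absent and $C$ contains the new vertex $i_t$.

Inserting gives $S$ the single larger neighbor $H$, and each relinked node trades the larger neighbor $H$ for the larger neighbor $S$. So no weight changes. Extending either replaces the clique node $S$, whose neighbors are all smaller, by $C$, or gives the intersection node $S$ a new larger neighbor $C$. In both cases $w(C)$ rises from 0 to 1, $w(S)$ falls by 1, and no other weight changes. This preserves (a) and (b). By (2.1), it also preserves (3.1).

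For (c), note from (a) and (b) that the relinked nodes, and the neighbors of any clique node, are intersection nodes. An existing clique node therefore changes its neighbors only if it is $H$. In that case no earlier intersection node contains $S$, so no old neighbor of $H$ does, and the old neighbors contained in $S$ are moved away. A newly attached clique node has only one neighbor. $\dashv$

**Lemma 2: In any admissible tree, $\mathcal I_C$ is the collection of maximal sets among the $C\cap B$, where $B$ runs over the neighbors of the clique $C$.**

*Proof.* Each neighbor $B$ lies in some clique $D\ne C$, so $C\cap B\subseteq C\cap D$. Conversely, for each clique $D\ne C$, the neighbor $B$ on the path from $C$ to $D$ satisfies $C\cap D\subseteq C\cap B$. Thus every member of either family lies in a member of the other, and the two families have the same maximal members. $\dashv$

**Proof of the Theorem.** Lemma 1 shows that the procedure can be completed, and gives (II).

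*Property (I).* Count each link of $\mathcal J[W]$ at its smaller end. The left side of (3.1) is then the number of nodes minus the number of links of this forest, which is its number of components. Hence
$$\mathcal J[W]\text{ is a nonempty subtree if }W\text{ is complete, and is empty otherwise.}\tag{$*$}$$
So $\mathcal J$ is a Markov tree, and its maximal nodes are exactly the cliques. Since $\mathcal J[X]$ is connected, a node $X$ is maximal if and only if it has no larger neighbor. By (b), this means that $X$ is a clique node. (The same reasoning applies to every $\mathcal J^t$, with the complete subsets of $\{i_1,\dots,i_t\}$.)

By (b), an intersection node $X$ has two larger neighbors $Y$ and $Z$. Choose cliques $C\supseteq Y$ and $D\supseteq Z$. The subtrees $\mathcal J[Y]$ and $\mathcal J[Z]$ avoid $X$, so $C$ and $D$ lie in different branches at $X$. Therefore $C\ne D$ and $C\cap D\subseteq X\subseteq C\cap D$.

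*Properties (III) and (IV).* By (I) and (II), $\mathcal J$ is admissible. By (a) and (b), each neighbor $B$ of a clique $C$ is an intersection node with $C\cap B=B$. By (c), all these sets are maximal, so Lemma 2 says that they are exactly the members of $\mathcal I_C$. Together with (a), this is (III). Lemma 2 also shows that $C$ has at least $|\mathcal I_C|$ neighbors in every admissible tree, which gives (IV).

*Property (V).* By (III), the neighbors of each clique depend only on $\mathcal G_\sigma$. Equation (3.1) reads
$$w(W)=[W\text{ is complete}]-\sum_{X\supsetneq W}w(X),$$
which determines $w$ from $\mathcal G_\sigma$, starting with the largest sets. By (b), the nodes are the sets of nonzero weight. $\dashv$

**Proof of the Proposition.** Count the nodes minus the links of $\mathcal T[W]$, where $\mathcal T$ is the current tree. A relabeling replaces $S_t$ by $C_t$ and leaves the intersection across each link unchanged. An attachment adds the node $C_t$ and a link whose ends meet in $S_t$. Either way the count increases by the right side of (2.1), so it equals $\chi_t(W)$ after step $t$. Taking $W=S_{t+1}$ shows that the next step is possible.

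The final tree therefore satisfies $(*)$, so it is a Markov tree whose maximal nodes are the cliques. The ends of a link are not nested when it is created, and relabeling does not alter this. Hence, for each node $X$, the subtree $\mathcal T[X]$ consists of $X$ alone. Every node is thus maximal and occurs once. $\dashv$
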